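\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,titlesec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xfree}{\mathcal X_{\mathrm{free}}}
\newcommand{\xobs}{\mathcal X_{\mathrm{obs}}}
\newcommand{\xgoal}{\mathcal X_{\mathrm{goal}}}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\FMT}{FMT$^*$}
\newcommand{\PRM}{PRM$^*$}
\newcommand{\clr}{\operatorname{clr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence of the Fast Marching Tree Algorithm:\\ Asymptotically Exact Failure Probability\\ and the Price of Laziness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Janson, Schmerling, Clark, and Pavone proved that the Fast Marching Tree algorithm (\FMT), run on $n$ uniform samples in $d\ge2$ dimensions, is asymptotically optimal when the expected number $k$ of neighbors is a large enough multiple of $\log n$. In this paper we sharpen their theorem in three ways. First, for every robustly feasible problem with positive optimal cost, if $k\to\infty$ and $k=o(n)$, the probability of missing a fixed approximation ratio greater than one is $(1+O(k^{1-d}))(1-k/n)^n$. At the original radius, the resulting exponent of $n$ is at least $4^d$ times the one originally proved without obstacles. Second, we bound the error for every radius with $k\to\infty$, assuming a regular goal and an optimal path whose endpoints avoid the obstacles. Among $C^2$ obstacles that force optimal paths to bend, the error has exact order $k^{-2/(d-1)}+n^{-2/(2d-1)}$ in probability, for \FMT{} and \PRM{} alike. Among polyhedral obstacles satisfying a cone condition, it is $O(k^{-2/(d-1)}+n^{-1/d})$ in probability. Third, we show that lazy collision-checking can cost a power of $n$. For every $d\ge3$ there is a problem with one box obstacle on which \FMT{} has error at least $n^{-1/d-o(1)}$ with high probability, whatever the radius, while a roadmap with unrestricted radius on the same samples has error $O(n^{-2/(d+2)})$ in probability.
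\end{abstract}

\section{Introduction}

Sampling-based motion planners search a graph on random configurations in place of the configuration space itself. Such a planner is asymptotically optimal (AO) if the cost of its solution converges to the optimum as the number $n$ of samples grows. To choose $n$ and the connection radius one needs to know more, namely how often the planner fails and how large its error is when it succeeds.

\citet{KF} proved that the roadmap algorithm \PRM{} is AO with a radius of order $(\log n/n)^{1/d}$. \citet{JSCP} introduced \FMT, which skips most collision-checks and may therefore miss the best path in the roadmap. Their main theorem (Theorem 4.1 there) concerns robustly feasible problems with a regular goal, and the radius
\begin{equation}\label{eq:radius}
r_n=2(1+\eta)\left(\frac{\mu(\xfree)\log n}{d\,\zeta_d\,n}\right)^{1/d},\qquad \eta>0.
\end{equation}
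It states that the returned cost $c_n$ and the optimal cost $c^*$ satisfy $\PP(c_n>(1+\eps)c^*)\to0$ for all $\eps>0$. For one obstacle-free problem they bound this probability by a power of $1/n$, with exponent at most $((1+\eta)/2)^d/d$, and they leave the tightness of the bound open.

Later work gave polynomial failure bounds among obstacles \citep{Starek}, finite-sample bounds for roadmaps \citep{DMB}, and a smaller constant in the radius \citep{SSH}. The closest result is that of \citet{SK}. Using percolation, they show that a radius of order $n^{-1/d}$, enlarged at the endpoints, gives a constant-factor approximation with failure probability $O(1/n)$ for Poisson samples. For deterministic low-dispersion samples, \citet{JIP} prove AO when the number $k$ of neighbors diverges. They bound the relative error by $O(k^{-1/d})$, measured against the best path of a prescribed clearance; see also \citet{TSP}. Distances in neighborhood graphs without collision-checking are studied by \citet{DMPP}, \citet{AJP}, and \citet{DGM}, among others.

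\emph{Statement of Contributions}: The objective of this paper is to replace the limit in the theorem of \citet{JSCP} by sharp estimates, leaving the algorithm unchanged. Under the same hypotheses on the problem, Theorem \ref{thm:fail} finds the failure probability up to a factor $1+o(1)$, for every vanishing radius with $k\to\infty$. For the radius \eqref{eq:radius} it gives
\[
\PP\bigl(c_n>(1+\eps)c^*\bigr)=(1+o(1))\,n^{-(2+2\eta)^d/d}.
\]

We then bound the error against the true optimum, which may touch the obstacles, for the smooth and polyhedral problems defined in Section \ref{sec:setup}. The effect of lazy collision-checking turns out to depend on the shape of the obstacles. For smooth problems whose optimal paths bend, \FMT{} is within a constant factor of the error of the best roadmap path, at every radius with $k\to\infty$ (Corollary \ref{cor:rate}). For polyhedral problems, \FMT{} with a large enough radius has error $O(n^{-1/d})$ in probability. Theorem \ref{thm:lazy} shows that for $d\ge3$ no choice of radius improves this exponent, even on a problem where the roadmap contains a path with polynomially smaller error. Thus estimates for graph distances do not in general carry over to \FMT.

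Our proofs use several known ideas. Lemma \ref{lem:safe}(a) refines the induction in the proof of Lemma 4.2 of \citet{JSCP}. We avoid gaps in the sample by the Lipschitz percolation of \citet{DDGHS}. The fact that small components of a dense geometric graph are mostly single points is due to \citet{Penrose}; see also \citet{PY}. Thin strips around a reference path appear in \citet{DMPP}, and the quadratic cost of a sideways displacement is used by \citet{AJP}. The counting in Lemma \ref{lem:count} is in the spirit of \citet{ADHT}. We prove the versions that we need.

\emph{Organization}: Section \ref{sec:setup} defines the problem. Section \ref{sec:alg} recalls \FMT{} and proves the deterministic lemma behind all our results on it. Section \ref{sec:analysis} presents the main theorems, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\emph{Notation}: We write $B(x;r)$ for the open Euclidean ball, $\mu$ for Lebesgue measure, and $\zeta_d$ for the volume of the unit ball. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They may depend on the planning problem, but never on $n$ or $r$. We often use the following consequence of the arithmetic--geometric mean inequality:
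\begin{equation}\label{eq:amgm}
\|v+u\|\le\|v\|+\frac{\ip vu}{\|v\|}+\frac{\|u\|^2}{2\|v\|}\qquad(v\ne0).
\end{equation}

\section{Problem Setup}\label{sec:setup}

Let $\mathcal X=[0,1]^d$ with $d\ge2$. The obstacle set $\xobs\supseteq\partial\mathcal X$ is closed, and $\xfree$ is the closure of $\mathcal X\setminus\xobs$. We are given a point $\xinit\in\xfree$ and an open set $\xgoal\subseteq\xfree$. A path is \emph{collision-free} if it lies in $\xfree$, and \emph{feasible} if it also runs from $\xinit$ to the closure of $\xgoal$. The least length of a feasible path is $c^*$. We assume throughout that $0<c^*<\infty$.

The \emph{clearance} $\clr(x)$ is the distance from $x$ to the complement of $\xfree$. A problem is \emph{robustly feasible} if there are feasible paths, each with positive clearance, whose lengths tend to $c^*$. This is implied by the $\delta$-robust feasibility of \citet{JSCP}. The goal is \emph{regular} if, for some $\xi>0$, each of its boundary points lies on the boundary of a ball of radius $\xi$ contained in $\xgoal$.

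For convergence rates we consider two classes of problems. In both, the goal is regular and some optimal path has both endpoints in the interior of $\xfree$.
\begin{itemize}
\item In a \emph{smooth} problem, $\xfree=\{x\in\mathbb R^d:g_a(x)\ge0\text{ for all }a\}$ for finitely many $C^2$ functions $g_a$. At each $x\in\xfree$, some vector has positive inner product with $\nabla g_a(x)$ for all $a$ such that $g_a(x)=0$. The faces of the cube may be among the constraints.
\item In a \emph{polyhedral} problem, $\xfree$ is a finite union of convex polytopes and satisfies the \emph{cone condition}: there are $\delta>0$ and unit vectors $\nu_x$, $x\in\xfree$, such that
\begin{equation}\label{eq:cone}
B(y+h\nu_x;\delta h)\subseteq\xfree\quad\text{for all }y\in\xfree\cap B(x;\delta)\text{ and }0<h\le\delta.
\end{equation}
\end{itemize}

The \emph{nodes} are $\xinit$ and $n$ independent uniform \emph{samples} from $\xfree$. Two nodes are \emph{neighbors} if their distance is less than $r=r_n\in(0,\infty]$. We set
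\[
k=k_n=\frac{n\,\zeta_d\,r_n^d}{\mu(\xfree)},
\]
which is the expected number of samples in a ball of radius $r_n$ inside $\xfree$. Let $c_n$ be the length of the path returned by \FMT. Let $\hat c_n$ be the least length of a path from $\xinit$ to a sample in $\xgoal$ made of collision-free segments between neighbors. This is the cost returned by \PRM{} with radius $r_n$. Each cost is $\infty$ in case of failure, and $c^*\le\hat c_n\le c_n$.

\section{The Fast Marching Tree Algorithm}\label{sec:alg}

\subsection{High-Level Description}

We study Algorithm 2 of \citet{JSCP}. Each node is unvisited, open, or closed. The open and closed nodes form a tree rooted at $\xinit$, and $c(x)$ denotes the length of the tree path to $x$. Initially $\xinit$ is open and all other nodes are unvisited. An iteration consists of three steps.
\begin{enumerate}
\item If no node is open, report failure. Otherwise select an open node $z$ of least cost. If $z\in\xgoal$, return the tree path to $z$.
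\item For each unvisited neighbor $x$ of $z$, find an open neighbor $y$ of $x$ that minimizes $c(y)+\|y-x\|$. Attach $x$ to $y$ if the segment between them is collision-free.
\item Open the newly attached nodes and close $z$.
\end{enumerate}
Step 2 is lazy: if the best segment is blocked, no other parent is tried in that iteration.

\subsection{Basic Properties and Intuition}

The \emph{sight radius} of a point $x\in\xfree$ is
\[
\rho(x)=\inf\{\|y-x\|:\ y\in\xfree,\text{ the segment from $y$ to $x$ is not collision-free}\}.
\]
We have $\rho(x)\ge\clr(x)$, and near a smooth obstacle $\rho(x)$ is much larger than $\clr(x)$. A \emph{chain} is a finite sequence $x_0,\dots,x_m$ of points, and its length is $\sum_i\|x_i-x_{i-1}\|$. A chain in $\xfree$ is \emph{safe} if $\|x_i-x_{i-1}\|<\min\{r,\rho(x_i)\}$ for all $i\ge1$.

\begin{lemma}[Safe chains]\label{lem:safe}
Let $x_0=\xinit,x_1,\dots,x_m$ be a safe chain of nodes of length $L$.
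\begin{enumerate}
\item[(a)] If $x_m\in\xgoal$, then $c_n\le L$.
\item[(b)] If \FMT{} attaches a node $x$ to a parent $y$ with $c(y)<\|x_m-\xinit\|$, then $c(x)\le L+\|x_m-x\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $x$ is attached in an iteration that selects $z$. Then
\begin{equation}\label{eq:open}
c(x)\le c(w)+\|w-x\|\quad\text{for every node $w$ open at the start of the iteration.}
\end{equation}
If $w$ is a neighbor of $x$, this follows from the choice of parent. Otherwise $c(x)\le c(z)+\|z-x\|<c(z)+r\le c(w)+\|w-x\|$.

Let $L_i$ be the length of the chain up to $x_i$. Two invariants hold initially, and we show that each iteration preserves them.
\begin{quote}
{\bf Invariant 1}: If $x_{i-1}$ is closed, then $x_i$ is in the tree.

{\bf Invariant 2}: If $x_i$ is in the tree, then $c(x_i)\le L_i$.
\end{quote}
For the first, suppose that $z=x_{i-1}$ is selected while $x_i$ is unvisited. The proposed parent $y$ satisfies $c(y)+\|y-x_i\|\le c(z)+\|z-x_i\|$ and $c(y)\ge c(z)$. Hence $\|y-x_i\|\le\|z-x_i\|<\rho(x_i)$, and $x_i$ is attached. For the second, suppose that $x_i$ is attached in the current iteration. Let $j<i$ be the largest index such that $x_j$ was in the tree at the start of the iteration. By Invariant 1, $x_j$ was open, so \eqref{eq:open} gives $c(x_i)\le L_j+\|x_j-x_i\|\le L_i$.

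Consequently, as long as $x_m$ is not closed, the last chain node $x_j$ in the tree is open and has cost at most $L_j$. A goal node is never closed. In case (a), therefore, the algorithm does not fail, and every node that it selects has cost at most $L$.

For (b), a newly attached node costs at least as much as the selected node, so the least open cost never decreases. When $x$ is attached, all closed nodes thus have cost at most $c(y)<\|x_m-\xinit\|$, and $x_m$ is not among them. Applying \eqref{eq:open} to the open chain node $x_j$ gives $c(x)\le L_j+\|x_j-x\|\le L+\|x_m-x\|$.
\end{proof}

Part (b) holds even if the segment from $x_m$ to $x$ crosses an obstacle. We will use it to show that certain edges cannot belong to the tree.

\section{Analysis of \FMT}\label{sec:analysis}

\subsection{Asymptotic Optimality}

The algorithm fails whenever $\xinit$ has no neighbor. Our first theorem says that all other causes of a poor solution are negligible in comparison. In this subsection and in Appendix \ref{app:fail}, constants may depend on $\eps$.

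\begin{theorem}[Failure probability of \FMT]\label{thm:fail}
Consider a robustly feasible problem, and suppose that $r_n\to0$ and $k_n\to\infty$. For every fixed $\eps>0$,
\[
\PP\bigl(c_n>(1+\eps)c^*\bigr)=\bigl(1+O(k_n^{1-d})\bigr)\Bigl(1-\frac{k_n}{n}\Bigr)^n.
\]
\end{theorem}

\begin{proof}
Let $\mathcal G$ be the graph that joins all pairs of neighbors, ignoring obstacles, and let $\mathcal C$ be the component of $\xinit$. We use three lemmas, proved in Appendix \ref{app:fail} under the hypotheses of the theorem.

\begin{lemma}[A short chain to the goal]\label{lem:far}
There is a constant $M$ such that, with probability $1-O(e^{-2k})$, some safe chain of samples of length at most $(1+\eps/2)c^*$ starts in $B(\xinit;Mr)$ and ends in $\xgoal$.
\end{lemma}

\begin{lemma}[Joining two chains]\label{lem:join}
For each constant $M$ there is a constant $R>M$ such that the following holds with probability $1-O(e^{-2k})$. Whenever two paths of $\mathcal G$ start in $B(\xinit;Mr)$ and leave $B(\xinit;Rr)$, their starting points are joined by a path of $\mathcal G$ inside $B(\xinit;Rr)$ of length $O(r)$.
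\end{lemma}

\begin{lemma}[Small components]\label{lem:small}
For each constant $R$,
\[
\PP\bigl(\{\xinit\}\ne\mathcal C\subseteq B(\xinit;Rr)\bigr)=O(k^{1-d})(1-k/n)^n.
\]
\end{lemma}

Since $\clr(\xinit)>0$, the event $\mathcal C=\{\xinit\}$ has probability $(1-k/n)^n$ for large $n$. On this event $c_n=\infty$, which proves the lower bound.

Now suppose that the events in Lemmas \ref{lem:far} and \ref{lem:join} hold and that $\mathcal C$ leaves $B(\xinit;Rr)$. For large $n$ this ball is disjoint from the goal, and its points have clearance greater than $r$. So $\xinit$ is joined to the start of the chain of Lemma \ref{lem:far} by a safe chain of length $O(r)$. By Lemma \ref{lem:safe}(a), $c_n\le(1+\eps/2)c^*+O(r)\le(1+\eps)c^*$. Therefore
\[
\PP\bigl(c_n>(1+\eps)c^*\bigr)\le\bigl(1+O(k^{1-d})\bigr)(1-k/n)^n+O(e^{-2k}).
\]
Since $k/n\to0$, eventually $(1-k/n)^n\ge e^{-3k/2}$, and the last term is absorbed.
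\end{proof}

\begin{remark}[Application to \PRM{} and to other radii]
The same formula holds for $\hat c_n$, because $\hat c_n\le c_n$ and $\hat c_n=\infty$ when $\xinit$ has no neighbor. Also, a safe chain stays safe when the radius grows. Hence, for a robustly feasible problem and arbitrary radii $r_n\in(0,\infty]$, \FMT{} is AO in probability whenever $k_n\to\infty$. If $k_n$ is bounded along a subsequence, the probability that $\xinit$ has no neighbor stays bounded away from zero along it, so the condition is also necessary.
\end{remark}

\subsection{Convergence Rate}

We next let the tolerance $\eps$, now additive, vary with $n$. In the following two theorems $C$, $\kappa$, and $\eps_0$ are positive constants that depend only on the problem. The proofs are in Appendices \ref{app:upper} and \ref{app:lower}.

\begin{theorem}[Convergence rate of \FMT]\label{thm:upper}
Put $s=d-\frac12$ for a smooth problem and $s=d$ for a polyhedral problem. For all $n\ge1$, $r\in(0,\infty]$, and $\eps\in(0,\eps_0]$,
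\[
\PP(c_n>c^*+\eps)\le C\exp\Bigl(-\kappa\min\bigl\{k\eps^{(d-1)/2},\ n\eps^{s}\bigr\}\Bigr).
\]
\end{theorem}

\begin{theorem}[Lower bounds for the roadmap]\label{thm:lower}
Suppose that $\clr(\xinit)>0$ and $\eps\in(0,\eps_0]$. Then $\PP(\hat c_n\le c^*+\eps)\le e^{-\kappa/\sqrt\eps}$ in each of the following cases:
\begin{enumerate}
\item[(a)] $r\le\sqrt\eps$ and $k\eps^{(d-1)/2}\le\kappa$, with arbitrary obstacles;
\item[(b)] the problem is smooth, no optimal path is a line segment, and $n\eps^{d-1/2}\le\kappa$, with arbitrary radius.
\end{enumerate}
\end{theorem}

We say that $Z_n$ has \emph{exact order $a_n$ in probability} if both $Z_n/a_n$ and $a_n/Z_n$ are bounded in probability.

\begin{corollary}[Order of the error]\label{cor:rate}
Suppose that $k_n\to\infty$.
\begin{enumerate}
\item[(a)] For a smooth problem in which no optimal path is a line segment, both $c_n-c^*$ and $\hat c_n-c^*$ have exact order $k_n^{-2/(d-1)}+n^{-2/(2d-1)}$ in probability.
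\item[(b)] For a polyhedral problem, $c_n-c^*=O(k_n^{-2/(d-1)}+n^{-1/d})$ in probability.
\item[(c)] For a smooth or polyhedral problem and the radius \eqref{eq:radius}, both errors have exact order $(\log n)^{-2/(d-1)}$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
For the upper bounds, apply Theorem \ref{thm:upper} with $\eps$ a large multiple of the stated order. For the lower bound in (a), take $\eps$ to be a small multiple of it. Then $\min\{nr^d\eps^{(d-1)/2},n\eps^{d-1/2}\}$ is small. The first term attains the minimum exactly when $r\le\sqrt\eps$, so one of the cases of Theorem \ref{thm:lower} applies. The lower bound in (c) follows from Theorem \ref{thm:lower}(a).
\end{proof}

At the radius \eqref{eq:radius}, then, the failure probability decays polynomially but the error decays only logarithmically. In the setting of (a), error $\eps$ requires order $\eps^{-(d-1/2)}$ samples and order $\eps^{-(d-1)/2}$ neighbors, and these numbers suffice.

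\subsection{The Price of Laziness}

We now show that the exponent $1/d$ in Corollary \ref{cor:rate}(b) cannot be improved, and that laziness is the cause. Let $d\ge3$, translate the cube to $[-\frac12,\frac12]^d$, and define the unit vectors
\[
\tau_1=\tfrac13(2,-1,2,0,\dots,0),\qquad \tau_2=\tfrac13(1,-2,2,0,\dots,0).
\]
The \emph{box problem} is given by
\[
\xfree=\bigl\{p\in[-\tfrac12,\tfrac12]^d:\ p_1\ge0\text{ or }p_2\ge0\bigr\},\qquad
\xinit=-\tfrac13\tau_1,\qquad \xgoal=B\bigl(\tfrac13\tau_2;\tfrac1{20}\bigr).
\]
Its optimal path runs in direction $\tau_1$ to the origin, which lies on the edge $\{p_1=p_2=0\}$ of the obstacle, and continues in direction $\tau_2$; see \eqref{eq:calib}. The problem is polyhedral and satisfies the hypotheses of the main theorem of \citet{JSCP}.

\begin{theorem}[Separation between \FMT{} and \PRM]\label{thm:lazy}
Consider the box problem in dimension $d\ge3$.
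\begin{enumerate}
\item[(a)] There is a constant $A=A(d)$ such that, for every sequence of radii $r_n\in(0,\infty]$,
\[
\PP\Bigl(c_n-c^*>n^{-1/d}e^{-A\sqrt{\log n}}\Bigr)\to1.
\]
\item[(b)] For $r_n=\infty$, we have $\hat c_n-c^*=O(n^{-2/(d+2)})$ in probability.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lazy}. Its idea is that the optimal path meets the edge obliquely. When the tree reaches the bend, there are still open nodes farther along the edge, on the near side of the obstacle. Segments from these nodes through the obstacle look cheaper than a long segment from the bend. The algorithm tries them, finds them blocked, and meanwhile closes the nodes at the bend. As a result, a nearly optimal tree path must have a vertex at every scale of distance from the bend, and the samples are too sparse to supply well-aligned vertices at all these scales.

To reach error $\eps$ on this problem, \FMT{} with its best radius needs $\eps^{-d+o(1)}$ samples, whereas $O(\eps^{-(d+2)/2})$ samples suffice for the roadmap. This comparison concerns sample size and says nothing about running time.

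\section{Conclusions}\label{sec:conc}

We have determined the asymptotic failure probability of \FMT{} for robustly feasible problems, the order of its error for smooth problems with bending optimal paths, and its worst-case error exponent for polyhedral problems in dimension $d\ge3$. Laziness costs at most a constant factor in the smooth case, but it can cost a power of $n$ at an edge.

Several questions remain open. First, our bounds for the box problem differ by a factor $e^{O(\sqrt{\log n})}$. Second, we have not determined the rate for general Lipschitz obstacles or for the $k$-nearest version of the algorithm. Finally, it would be useful to know whether a few additional collision-checks near edges recover the rate of the roadmap.

\appendix
\titleformat{\section}{\normalfont\Large\bfseries}{Appendix \thesection:}{0.3em}{}

\section{Proofs for Lemmas \ref{lem:far}--\ref{lem:small}}\label{app:fail}

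A set is \emph{empty} if it contains no sample. A set $W\subseteq\xfree$ is empty with probability at most $\exp(-n\mu(W)/\mu(\xfree))$. We need the following form of the argument of \citet{DDGHS}.

\begin{lemma}[Lipschitz percolation]\label{lem:perc}
Let $\mathcal I$ be a finite interval of integers. Declare each site of $\mathcal I\times\{0,1,2,\dots\}$ good or bad at random. Suppose that any $u$ distinct sites are all bad with probability at most $q^u$, where $q\le1/18$. Then almost surely there is $F:\mathcal I\to\{0,1,2,\dots\}$ such that every site $(i,F(i))$ is good and $|F(i+1)-F(i)|\le1$. Moreover,
\[
\PP(F(i)\ge h)\le2(9q)^h\quad(h\ge1),\qquad \mathbb E F(i)\le36q.
\]
\end{lemma}

\begin{proof}
Consider walks on the sites that start anywhere in row $0$. A walk may move from any site $(i,j)$ to a site $(i\pm1,j-1)$, and from a bad site $(i,j)$ to $(i,j+1)$. Let $F(i)$ be the supremum of the rows reached in column $i$.

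If $F(i)\ge h\ge1$, some self-avoiding walk ends in column $i$ after $u\ge h$ upward moves and fewer than $u$ downward moves. Given $i$, the walk is determined by its sequence of moves, so for each $u$ there are at most $9^u$ candidates. Each requires $u$ distinct bad sites. Summing $(9q)^u$ over $u\ge h$ gives the tail bound, and summing over $h$ bounds the mean. In particular $F$ is finite. The site $(i,F(i))$ is good by maximality, and the downward moves give $F(i\pm1)\ge F(i)-1$.
\end{proof}

In the rest of this appendix we place the origin at $\xinit$ and take $n$ large.

\begin{proof}[Proof of Lemma \ref{lem:far}]
Take a nearly optimal feasible path of positive clearance. Extend it slightly into the goal, approximate it by a polygon, erase loops, and round the corners. This gives a smooth, injective, unit-speed curve $\sigma:[0,L]\to\xfree$ of positive clearance, with $\sigma(0)=0$, $\sigma(L)\in\xgoal$, and $L\le(1+\eps/4)c^*$. Choose a smooth unit normal field $\nu(t)$ and set $\Phi(t,h)=\sigma(t)+h\nu(t)$.

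For a small fixed $\theta>0$, the map $\Phi$ is bi-Lipschitz on $[0,L]\times[0,2L\theta]$, with Lipschitz constant at most $1+C\theta$, where $C$ does not depend on $\theta$. Its image has positive clearance, and $\Phi(L,h)\in\xgoal$ for all these $h$. Let $N=\lceil4L/r\rceil$ and $\ell=L/N$. For $0\le i\le N$ and $0\le j\le2N$, the balls of radius $\kappa\theta\ell$ around the points $\Phi(i\ell,j\theta\ell)$ are disjoint and lie in $\xfree$. Call $(i,j)$ bad if its ball is empty, and call all sites with $j>2N$ good.

Lemma \ref{lem:perc} applies with $q=e^{-\kappa k}$. For a large constant $M$ we thus have $F(0)<M$ with probability $1-O(e^{-2k})$. On this event $F\le M+N\le2N$, so we can pick a sample in the ball of each site $(i,F(i))$. The resulting chain starts in $B(0;Mr)$ and ends in $\xgoal$. Its steps have length at most $(1+C\theta)\ell<r$, and its points have clearance greater than $r$, so it is safe. Its length is at most $(1+C\theta)L\le(1+\eps/2)c^*$ if $\theta$ is small enough.
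\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:join}]
Let $J=2\cdot10^d$ and $R=M+J+1$. Consider the spheres around $0$ of radii $(M+j)r$, $1\le j\le J$. Call a sphere \emph{covered} if each of its points is at distance less than $r/5$ from a sample. Fix an $r/10$-net of bounded size in each sphere. If a sphere is not covered, the ball of radius $r/10$ around one of its net points is empty. Such balls on different spheres are disjoint. Hence the probability that no sphere is covered is at most $Ce^{-Jk/10^d}=Ce^{-2k}$.

Suppose that a sphere is covered, and let $S$ be the set of samples at distance less than $r/5$ from it. The sphere is connected and is covered by the open balls of radius $r/5$ around the points of $S$, each of which meets it. So $S$ induces a connected subgraph of $\mathcal G$. Follow each of the two given paths until it first crosses the sphere. An endpoint of the crossing edge is within $r/2$ of the sphere, and hence within $7r/10$ of $S$. The two starting points are therefore joined inside $B(0;Rr)$. On a joining path in this ball with the fewest edges, the nodes of even index are pairwise at least $r$ apart. That path has $O(1)$ edges, and so has length $O(r)$.
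\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
Write $p=k/n$. On the event in question, let $x$ be a point of $\mathcal C$ farthest from $0$, and put $t=\|x\|/r$. We will use $1-p(1+u)\le(1-p)e^{-pu}$ for $u\ge0$.

Suppose first that $t\le t_0$, where $t_0$ is a small constant. The set
\[
\{z\in B(0;r)\cup B(x;r):\ \|z\|>\|x\|\}
\]
is empty. Its volume is at least $\zeta_dr^d(1+2\kappa t-t^d)\ge\zeta_dr^d(1+\kappa t)$. Summing over the sample $x$ and integrating over its position, we bound the probability of this case by
\[
n\int_0^{t_0}\bigl(1-p(1+\kappa t)\bigr)^{n-1}\,p\,d\,t^{d-1}\,\mathrm dt
\le Ck(1-p)^n\int_0^\infty e^{-\kappa kt/2}t^{d-1}\,\mathrm dt
=O(k^{1-d})(1-p)^n.
\]

Suppose next that $t_0\le t\le R$. Let $y\in\mathcal C$ minimize $\ip yx$, so that $\ip yx\le0$. The sets
\[
W_1=\{z\in B(x;r):\|z\|>\|x\|,\ \ip zx>0\},\qquad
W_2=\{z\in B(y;r):\ip{z-y}{x}<0\}
\]
are disjoint and empty. The set $W_2$ is a half-ball. The set $W_1$ contains the half-ball on which $\ip{z-x}{x}>0$, and also a neighborhood of any point $x+u$ with $u\perp x$ and $\|u\|=r/2$. So $\mu(W_1)/(\zeta_dr^d)>1/2$. This ratio is a continuous function of $t$ alone, and hence is at least $1/2+\kappa$ on $[t_0,R]$. Summing over $x$ and over $y$, which is either $0$ or another sample in $B(0;Rr)$, we bound the probability of this case by
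\[
R^dk\,(1+R^dk)\bigl(1-p(1+\kappa)\bigr)^{n-2}=O\bigl(k^2e^{-\kappa k/2}\bigr)(1-p)^n.\qedhere
\]
\end{proof}

\section{Proof of the Convergence Rate Bound}\label{app:upper}

We first construct a reference path with clearance of order $\eps$, and then follow it with a safe chain. Throughout, $\eps$ is smaller than a suitable constant.

\subsection{The Reference Path}

\begin{lemma}[Geometry of smooth problems]\label{lem:geom}
For a smooth problem:
\begin{enumerate}
\item[(a)] the cone condition \eqref{eq:cone} holds;
\item[(b)] $\rho(x)\ge\kappa\sqrt{\clr(x)}$ for all $x\in\xfree$;
\item[(c)] any $x,y\in\xfree$ with $\|x-y\|\le\kappa$ are joined by a collision-free path of length at most $\|x-y\|+C\|x-y\|^3$;
\item[(d)] every optimal path, parameterized by arc length, has a Lipschitz derivative.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g=\min_ag_a$. By compactness there are $\delta_1\in(0,1)$ and unit vectors $\nu_x$, $x\in\xfree$, with the following property. For each $a$, either $g_a\ge\delta_1$ throughout $B(x;2\delta_1)$, or $\ip{\nabla g_a}{\nu_x}\ge\delta_1$ throughout that ball. Thus
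\begin{equation}\label{eq:push}
g(y+h\nu_x)\ge\min\{\delta_1,\ g(y)+\delta_1h\}\qquad(y\in B(x;\delta_1),\ 0\le h\le\delta_1).
\end{equation}
Since $g$ is Lipschitz on bounded sets, (a) follows.

If $0\le g(x)<\delta_1^2$, moving from $x$ in direction $-\nu_x$ shows that $\clr(x)\le g(x)/\delta_1$. Hence $g\ge\kappa\clr$ on $\xfree$. The bounded second derivatives of the $g_a$ give, for $x,y\in\xfree$ and $u\in[0,1]$,
\begin{equation}\label{eq:semi}
g\bigl(ux+(1-u)y\bigr)\ge ug(x)+(1-u)g(y)-Cu(1-u)\|x-y\|^2.
\end{equation}
The right side is nonnegative when $C\|x-y\|^2\le g(x)$. This proves (b).

By \eqref{eq:push} and \eqref{eq:semi}, the curve $u\mapsto ux+(1-u)y+C'u(1-u)\|x-y\|^2\nu_x$ is collision-free if $C'$ is a large constant and $\|x-y\|$ is small. Bound its speed by \eqref{eq:amgm} with $v=x-y$. The linear term integrates to zero, and (c) follows.

Finally, let $\sigma$ be an optimal unit-speed path. For small $b$, optimality and (c) give $\|\sigma(t+b)-\sigma(t-b)\|\ge2b-Cb^3$. For any unit-speed path, the parallelogram law gives
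\begin{equation}\label{eq:second}
\begin{split}
\|\sigma(t+b)-2\sigma(t)+\sigma(t-b)\|^2&\le4b^2-\|\sigma(t+b)-\sigma(t-b)\|^2\\
&\le4b\bigl(2b-\|\sigma(t+b)-\sigma(t-b)\|\bigr).
\end{split}
\end{equation}
The second differences of $\sigma$ are therefore $O(b^2)$. Each coordinate of $\pm\sigma(t)$ becomes convex after adding $Ct^2$, which implies (d).
\end{proof}

For $K\ge1$ and $\omega>0$, a \emph{$(K,\omega)$-arc} is a unit-speed curve $\sigma:[0,L]\to\xfree$ together with a unit vector $\nu$ such that
\begin{enumerate}
\item[(A1)] $1/K\le L\le K$, and $\sigma'$ is $K$-Lipschitz;
\item[(A2)] $\|\sigma(t)-\sigma(t')+h\nu\|\ge(|t-t'|+|h|)/K$ for all $t,t'\in[0,L]$ and $h\in\mathbb R$;
\item[(A3)] $\clr(\sigma(t)+h\nu)\ge(\omega+h)/K$ for all $t\in[0,L]$ and $0\le h\le1/K$.
\end{enumerate}

\begin{lemma}[Reference path]\label{lem:ref}
For a smooth or polyhedral problem there is a constant $K$ with the following property. For each small $\eps$ there is a set $G\subseteq\xgoal$ of volume at least $\kappa\eps^{(d+1)/2}$ such that each $x\in G$ is reached from $\xinit$ by a path of length at most $c^*+C\eps$ consisting of at most $K$ $(K,\eps)$-arcs. For a polyhedral problem the arcs are straight.
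\end{lemma}

\begin{proof}
Take an optimal path with both endpoints in the interior of $\xfree$. In the smooth case its derivative is Lipschitz. In the polyhedral case it is straight between its first and last visit to each convex piece of $\xfree$, so it is a polygon with finitely many edges.

The path ends at a point $e\in\partial\xgoal$. For a small fixed $t_0$, the ball $B(e;3t_0)$ lies in $\xfree$, and the last $2t_0$ units of the path are straight, with some direction $\tau$. Take a ball of radius $\xi$ in the goal with $e$ on its boundary. By optimality, $e$ is the point of its closure nearest to $e-t_0\tau$, so its center is $e+\xi\tau$. The ball therefore contains
\begin{equation}\label{eq:cap}
G=\{e+u\tau+v:\ \eps\le u\le2\eps,\ v\perp\tau,\ \|v\|^2<\xi\eps\}.
\end{equation}
Given $x\in G$, replace the last $t_0$ units of the path by the segment from $e-t_0\tau$ to $x$. By \eqref{eq:amgm} the length grows by at most $C\eps$.

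Let $\delta\le1$ and $\nu_{\cdot}$ be as in \eqref{eq:cone}. Cut the path at its corners, and cut each piece into a fixed large number of equal arcs. Call the resulting endpoints $v_0=\xinit,\dots,v_m=x$. We may assume that each arc has length at most $\delta/10$, that its tangent turns by at most $\delta/10$, and that the first and last arcs have clearance at least $\kappa$. Displace $v_i$ by $\eps\nu_{v_i}$ for $0<i<m$, leave $v_0$ and $v_m$ fixed, and interpolate the displacement linearly along each arc. The velocity on each arc changes by a constant vector of size $O(\eps)$. So the length grows by $O(\eps)$, straight arcs stay straight, and (A1) holds after reparameterization.

Apply \eqref{eq:cone} twice, once for each term of the interpolated displacement. The radii of the balls add, so the new path has clearance at least $\delta\eps$. (On the first and last arcs this bound is immediate.) A third application gives $\clr(y+h\nu_{v_i})\ge\delta(\eps+h)$ for $y$ on the $i$th displaced arc and $0\le h\le\delta$, where $v_i$ is the original start of that arc. Hence (A3) holds for every unit vector $\nu$ within $\delta/2$ of $\nu_{v_i}$. Since $d\ge2$, we can choose such a $\nu$ at an angle of at least $\delta/4$ from the initial tangent line of the arc. Every chord of the arc then makes an angle of at least $\delta/8$ with $\pm\nu$, which gives (A2).
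\end{proof}

\subsection{Chains Along an Arc}

Constants in this subsection may depend on $K$.

\begin{lemma}[Steps of constant size]\label{lem:tube}
Let $\sigma$ be a $(K,\omega)$-arc with $\omega\ge\eps$, and let $0<\ell\le\sqrt\eps$. With probability at least $1-C\exp(-\kappa n\ell^d\eps^{(d-1)/2})$, there is a chain from $\sigma(0)$ to $\sigma(L)$ of length at most $L+C\eps$, with steps of length at most $2\ell$, whose intermediate points are samples of clearance at least $\omega/(2K)$.
\end{lemma}

\begin{proof}
Decreasing $\ell$ by at most a factor of two, assume that $N=L/\ell$ is an integer. Put $H=\ell\sqrt\eps\le\eps$. For $0\le i<N$ and $0\le j\le N$, define
\[
Q_{ij}=\bigl\{\sigma(t)+jH\nu+z:\ i\ell\le t\le(i+\tfrac12)\ell,\ \|z\|<H/(2K)\bigr\}.
\]
By (A2) these cells are disjoint, and each contains at least $\kappa\ell/H$ disjoint balls of radius $H/(2K)$. So each has volume at least $\kappa\ell H^{d-1}$. Since $NH\le K\sqrt\eps\le1/K$, condition (A3) shows that their points have clearance at least $\omega/(2K)$.

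Call $(i,j)$ bad if $Q_{ij}$ is empty, and call all sites with $j>N$ good. Apply Lemma \ref{lem:perc} with $q=\exp(-\kappa n\ell H^{d-1})$; if $q>1/18$ there is nothing to prove. By Markov's inequality, with probability at least $1-Cq$,
\[
F(0)=F(N-1)=0\qquad\text{and}\qquad\sum_iF(i)\le N.
\]
On this event pick a sample $x_i=\sigma(t_i)+u_i$ in $Q_{i,F(i)}$, where $u_i=F(i)H\nu+z_i$. We have $\ell/2\le t_{i+1}-t_i\le3\ell/2$, $\|u_i\|\le(F(i)+1)H$, and $\|u_{i+1}-u_i\|\le2H$. So all steps of the chain $\sigma(0),x_0,\dots,x_{N-1},\sigma(L)$ have length at most $2\ell$.

Let $e_i$ be the unit vector along the chord $\sigma(t_{i+1})-\sigma(t_i)$. By (A1), $\|e_i-e_{i-1}\|\le C\ell$. Applying \eqref{eq:amgm} to each chord and summing by parts, we bound the length of the chain by
\[
L+2H+\sum_i\ip{e_i}{u_{i+1}-u_i}+\frac{CNH^2}{\ell}
\le L+CH+C\ell\sum_i\|u_i\|+C\eps\le L+C\eps.\qedhere
\]
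\end{proof}

Near an edge of an obstacle the sight radius is only comparable to the clearance, so the step size has to vary. Call a chain \emph{cautious} if each step $x,x'$ has a sample as at least one endpoint and satisfies
\[
\|x-x'\|<\tfrac13\min\{r,\clr(x),\clr(x')\}.
\]
Deleting the intermediate points that are not samples turns a cautious chain into a safe chain that is no longer. Indeed, if $p$ is deleted between $x$ and $x'$, then $\|x-x'\|<\frac23\min\{r,\clr(p)\}\le\min\{r,\clr(x')\}$.

\begin{lemma}[Steps of variable size]\label{lem:ramp}
Let $\sigma$ be a straight $(K,\eps)$-arc. With probability at least
\[
1-C\exp\bigl(-\kappa\min\{k\eps^{(d-1)/2},\ n\eps^d\}\bigr),
\]
there is a cautious chain from $\sigma(0)$ to $\sigma(L)$ of length at most $L+C\eps$ whose last step has length at most $\eps$.
\end{lemma}

\begin{proof}
We may assume $n\eps^d\ge1$. The chain will climb in direction $\nu$, run parallel to $\sigma$, and descend again. Set
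\[
\Lambda=100K,\qquad\beta=\Lambda^{-2},\qquad\gamma=1-\frac1{2d},\qquad\ell_i=\beta\eps\,i^\gamma\quad(i\ge0).
\]
Then $0\le\ell_i-\ell_{i-1}\le\ell_i/i\le\beta\eps$ and $\sum_{i\ge1}\ell_i/i^2\le C\eps$. Let $I\ge0$ be the largest integer with $\ell_1+\dots+\ell_I\le L/3$ and $\ell_I\le\beta r$. The first condition gives $\ell_{I+1}\le C\eps^{1/(1+\gamma)}\le\sqrt\eps$.

\emph{The two ends.} For $0\le i\le I$ put $p_i=\sigma(\ell_1+\dots+\ell_i)+\Lambda\ell_i\nu$, and let $l_i=\|p_i-p_{i-1}\|$ for $i\ge1$. By (A2), $l_i\ge\ell_i/K$. Also $l_i\le2\Lambda\ell_i\le2r/\Lambda$ and $l_i\le\ell_{i-1}+2\eps/\Lambda$. With (A3), these bounds give
\begin{equation}\label{eq:link}
l_i\le\tfrac1{50}\min\{r,\clr(p_{i-1})\}.
\end{equation}
The ellipsoid
\[
E_i=\{x:\ \|x-p_{i-1}\|+\|x-p_i\|\le(1+i^{-2})l_i\}
\]
thus lies in $\xfree$. Its volume is at least $\kappa l_i^d\,i^{-(d-1)}\ge\kappa\eps^d\sqrt i$. The probability that some $E_i$ is empty is at most $\sum_i\exp(-\kappa n\eps^d\sqrt i)\le C\exp(-\kappa n\eps^d)$. If none is empty, insert a sample of $E_i$ between $p_{i-1}$ and $p_i$ for each $i$. The resulting chain from $p_0$ to $p_I$ is cautious by \eqref{eq:link}. By \eqref{eq:amgm} its length is at most
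\[
\sum_{i=1}^I\Bigl(\ell_i+\Lambda(\ell_i-\ell_{i-1})\ip{\sigma'}{\nu}+\frac{C\ell_i}{i^2}\Bigr)
\le\sum_{i=1}^I\ell_i+\Lambda\ell_I\ip{\sigma'}{\nu}+C\eps.
\]
Repeat the construction from $\sigma(L)$, with $-\sigma'$ in place of $\sigma'$, to reach a point $p_I'$. The two terms $\pm\Lambda\ell_I\ip{\sigma'}{\nu}$ cancel in the total length.

\emph{The middle.} The segment from $p_I$ to $p_I'$ has length $L-2\sum_{i\le I}\ell_i$. It is a $(3K,\omega)$-arc with $\omega=\eps+\Lambda\ell_I$. Apply Lemma \ref{lem:tube} to it with $\ell=\min\{\beta r,\ell_{I+1}\}$. The points of the resulting chain have clearance at least $\omega/(6K)$, and $\ell\le\omega/\Lambda$, so the chain is cautious.

If $\ell=\beta r$, then $n\ell^d\eps^{(d-1)/2}\ge\kappa k\eps^{(d-1)/2}$. Otherwise the maximality of $I$ gives $\ell_1+\dots+\ell_{I+1}>L/3$, so that $\ell\ge\kappa\eps^{1/(1+\gamma)}$. Since $d/(1+\gamma)\le(d+1)/2$, we then have $n\ell^d\eps^{(d-1)/2}\ge\kappa n\eps^d$. In both cases the failure probability is as claimed.

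The three parts have total length at most $L+C\eps$. The last step has length at most $4\Lambda\ell_1\le\eps$, whether or not $I=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $n\ge2$. Use the first $\lfloor n/2\rfloor$ samples to find a point $x$ of the set $G$ in Lemma \ref{lem:ref}. This fails with probability at most $\exp(-\kappa n\eps^{(d+1)/2})$, which is within the claimed bound because $(d+1)/2\le s$. Condition on $x$, and use the remaining samples along the arcs of its reference path.

For a smooth problem, apply Lemma \ref{lem:tube} to each arc with $\ell=\kappa_0\min\{r,\sqrt\eps\}$. Concatenate the chains and delete the junctions between arcs. All steps have length at most $4\ell$, and all points have sight radius at least $\kappa\sqrt\eps$ by Lemma \ref{lem:geom}(b). The chain is therefore safe if the constant $\kappa_0$ is small. For a polyhedral problem, concatenate the cautious chains of Lemma \ref{lem:ramp} and delete the intermediate points that are not samples.

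In both cases, with the claimed probability, we obtain a safe chain of nodes from $\xinit$ to $x$ of length at most $c^*+C\eps$. Apply Lemma \ref{lem:safe}(a) and replace $\eps$ by $\eps/C$.
\end{proof}

\section{Proof of the Lower Bounds for the Roadmap}\label{app:lower}

Fix a constant $a>0$. Let $0<b\le\theta$ with $\theta$ small, and put $N=\lfloor a/b\rfloor$. We consider unit-speed polygonal paths $\pi$ of length at least $a$ that start at $\xinit$ and whose other vertices are distinct samples. The \emph{defect} of an interval $[t,t']$ is $t'-t-\|\pi(t')-\pi(t)\|$. Call $\pi$ \emph{taut} if every family of non-overlapping subintervals of $[0,a]$, each of length at most $2b$, has total defect at most $\theta^2$. The \emph{windows} are the intervals $[jb,(j+1)b)$, $0\le j<N$. A window is \emph{occupied} if $\pi$ reaches one of its sample vertices during it.

Write $p_j=\pi(jb)$ and $D_j=p_{j+1}-2p_j+p_{j-1}$. For a taut path, summing \eqref{eq:second} separately over even and odd $j$ gives
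\begin{equation}\label{eq:energy}
\sum_{j=1}^{N-1}\|D_j\|^2\le8b\theta^2.
\end{equation}

\begin{lemma}[Taut paths meet few samples]\label{lem:count}
For each $\alpha\in(0,\frac12)$ there is $\beta>0$, independent of $n$, $b$, and $\theta$, with the following property. If $nb^d\theta^{d-1}\le\beta$, then with probability at least $1-e^{-N}$ every taut path has at most $2\alpha N$ occupied windows.
\end{lemma}

\begin{proof}
Round $p_0,\dots,p_N$ to the grid $b\theta\,\mathbb Z^d$, and call the polygon through the rounded points the \emph{skeleton} of $\pi$. By \eqref{eq:energy} and the Cauchy--Schwarz inequality, $\sum_j\|D_j\|\le CNb\theta$. In grid units, the second differences of the skeleton thus form a vector in $\mathbb Z^{d(N-1)}$ of $\ell^1$-norm at most $CN$. There are at most $C^N$ such vectors. The first point of the skeleton is fixed, and the second has at most $(C/\theta)^d\le(CN)^d$ possible positions. So taut paths have at most $C^N$ possible skeletons, each with edges of length at most $Cb$.

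At most $\alpha N$ windows have defect greater than $\theta^2/(\alpha N)$. During a window of defect $f$, the path stays in the ellipsoid with foci $p_j,p_{j+1}$ and major axis $b$, and hence within $\sqrt{bf}$ of the chord. During all but $\alpha N$ windows, then, the path is within $Cb\theta/\sqrt\alpha$ of its skeleton.

For a fixed skeleton this neighborhood has volume at most $C_\alpha Nb^d\theta^{d-1}$. By the bound $\binom nm\le(en/m)^m$, it contains at least $\alpha N$ samples with probability at most $(C'_\alpha\beta)^{\alpha N}$, provided that $\beta$ is small. A union bound over the skeletons proves the lemma for small enough $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that $\hat c_n\le c^*+\eps$, and let $\pi$ be a path attaining $\hat c_n$. In each case we show that the event of Lemma \ref{lem:count} fails. This suffices, since $N\ge\kappa/\sqrt\eps$ in both cases.

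(a) Take $a=\frac12\min\{c^*,\clr(\xinit)\}$, $b=r$, $\theta=\sqrt\eps$, and $\alpha=1/4$. Replacing parts of $\pi|_{[0,a]}$ by chords keeps the path feasible, so $\pi$ is taut. Its edges are shorter than $b$, so all $N$ windows are occupied.

(b) Take $a=c^*$, $b=\sqrt\eps$, and $\theta=C_0b$. Given non-overlapping intervals of length at most $2b$, replace the corresponding parts of $\pi$ by the paths of Lemma \ref{lem:geom}(c). The new path is feasible, so the total defect is at most $\eps+Cb^2$. Hence $\pi$ is taut if the constant $C_0$ is large.

Suppose that at most $2\alpha N$ windows are occupied. Then at most $4\alpha N$ of the $D_j$ are nonzero, and \eqref{eq:energy} gives $\sum_j\|D_j\|\le C\sqrt\alpha\,b$. Over an unoccupied window the increment $p_{j+1}-p_j$ has length $b$, and every other increment is within $C\sqrt\alpha\,b$ of this one. Thus $\|p_N-p_0\|\ge(1-C\sqrt\alpha)Nb$, and $\pi$ ends at distance at least $c^*-C\sqrt\alpha-C\sqrt\eps$ from $\xinit$.

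On the other hand, there is $\gamma>0$ such that every feasible path of length at most $c^*+\gamma$ ends within $c^*-\gamma$ of $\xinit$. Otherwise the Arzel\`a--Ascoli theorem would give an optimal path whose endpoints are $c^*$ apart, that is, a line segment. For small enough $\alpha$ and $\eps_0$ we have a contradiction.
\end{proof}

\section{Proof of the Separation}\label{app:lazy}

We begin with an identity for the length of a feasible path in the box problem. Extend the path by a segment to the center $\tau_2/3$ of the goal, and parameterize the result by arc length as $\pi:[0,\bar L]\to\xfree$. The difference of the first two coordinates is negative at $\xinit$ and positive on the closure of the goal. So at some time $T$ before the extension, the point $p=\pi(T)$ satisfies $p_1=p_2\ge0$. Using $1-\ip{\pi'}{\tau_i}=\frac12\|\pi'-\tau_i\|^2$ and $\ip{p}{\tau_1-\tau_2}=2p_1/3$, we obtain
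\begin{equation}\label{eq:calib}
\bar L=\frac23+\frac{2p_1}{3}+\frac12\int_0^T\|\pi'-\tau_1\|^2\,\mathrm dt+\frac12\int_T^{\bar L}\|\pi'-\tau_2\|^2\,\mathrm dt.
\end{equation}
In particular $c^*=\frac23-\frac1{20}$, and the path through the origin is optimal.

\begin{proof}[Proof of Theorem \ref{thm:lazy}(a)]
Suppose first that $k\le\kappa_0n^{(d-1)/(2d)}$ for a small constant $\kappa_0$. Then $r\le Cn^{-(d+1)/(2d^2)}\le n^{-1/(2d)}$ for large $n$, and Theorem \ref{thm:lower}(a) with tolerance $n^{-1/d}$ proves the claim. We may therefore assume $k>\kappa_0n^{(d-1)/(2d)}$. Set $M=A\sqrt{\log n}$ and
\[
\eps=n^{-1/d}e^{-M},\qquad\eps'=n^{-1/d}\log^2n,\qquad t_-=n^{-1/d}\log^3n,\qquad t_+=n^{-1/d}e^{M/4}.
\]
Each of these four numbers is of smaller order than the next, and $t_+\to0$. Let $\Gamma$ be the set of points of $\eps\mathbb Z^d$ in $B(0;1/100)$. For large $n$ it has at most $n^2$ points.

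\emph{Step 1: Safe chains reach the near side of the edge.} Let $y\in\Gamma$ have second coordinate $y_2\ge\eps'$. The segment from $\xinit$ to $y$, with $\nu=(0,1,0,\dots,0)$, is a $(K,\eps')$-arc for an absolute constant $K$. By Lemma \ref{lem:ramp}, except with probability $C\exp(-\kappa\log^2n)$, there is a safe chain of nodes from $\xinit$ to a sample within $\eps'$ of $y$, of length at most $\|y-\xinit\|+C\eps'$. By a union bound, these chains exist for all such $y$ with probability tending to one.

For the next two steps, assume that they all exist and that $c_n\le c^*+\eps$. Define $\pi$, $T$, and $p$ as above from the path returned by \FMT. The cost of each vertex of that path equals its time along $\pi$.

\emph{Step 2: The returned path is nearly straight after $p$.} We have $\bar L\le\frac23+\eps$. By \eqref{eq:calib} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:parabola}
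\|\pi(T+t)-p-t\tau_2\|\le\sqrt{2\eps t}\qquad(0\le t\le\bar L-T).
\end{equation}
In the same way, $p=(T-\frac13)\tau_1+O(\sqrt\eps)$. Since $p_1=O(\eps)$, it follows that $T=\frac13+O(\sqrt\eps)$ and $\|p\|=O(\sqrt\eps)$. Identity \eqref{eq:calib} also gives
\[
T-\eps\le\ip{p-\xinit}{\tau_1}\le\|p-\xinit\|\le T.
\]

\emph{Step 3: The returned path has a vertex at every scale.} We claim that for large $n$ and each $t\in[t_-,t_+]$, the path has a vertex at a time in $(T+t/200,\,T+t)$. All $o(t)$ terms below are uniform in $t$ and in the samples. Let $v=\frac1{42}(-2,1,3,0,\dots,0)$. Then
\[
\ip{v}{\tau_1}=\frac1{126},\qquad
\|\tau_2-v\|\le1-\ip{v}{\tau_2}+\frac{\|v\|^2}{2}=1-\frac1{63}+\frac1{252}.
\]
The point $p+tv$ tends to the origin and has second coordinate at least $t/42$. Round it to $\Gamma$. Step 1 gives a safe chain from $\xinit$ to a sample $w=p+tv+o(t)$, of length $L_w\le\|w-\xinit\|+o(t)$. The gradient of $\|\cdot-\xinit\|$ is $\tau_1+o(1)$ between $p$ and $w$, so
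\begin{equation}\label{eq:blocker}
\|w-\xinit\|=T+\frac{t}{126}+o(t).
\end{equation}

If the claim fails, the path has an edge from a parent $y$ to a child $x$ with $c(y)\le T+t/200$ and $c(x)\ge T+t$. The point $x'=\pi(T+t)$ lies on this edge, so $c(x)=T+t+\|x'-x\|$. By \eqref{eq:blocker}, $c(y)<\|w-\xinit\|$, and Lemma \ref{lem:safe}(b) applies. By \eqref{eq:parabola}, $x'=p+t\tau_2+o(t)$. Therefore
\begin{align*}
c(x)&\le L_w+\|w-x'\|+\|x'-x\|\\
&\le T+\frac t{126}+t\,\|\tau_2-v\|+o(t)+\|x'-x\|
\le c(x)-\frac{t}{252}+o(t).
\end{align*}
This contradiction proves the claim.

\emph{Step 4: The samples do not supply these vertices.} Apply the claim with $t=t_+/200^j$ for $j=0,1,\dots$, as long as $t\ge t_-$. Since $\log(t_+/t_-)=M/4-3\log\log n$, we find at least $J=\lceil M/30\rceil$ distinct samples on the path at times in $(T,T+t_+)$. By \eqref{eq:parabola}, for some $\hat p\in\Gamma$ they all lie within $C\sqrt{\eps t_+}$ of the segment from $\hat p$ to $\hat p+t_+\tau_2$.

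For a fixed $\hat p$, the expected number of samples in this tube is at most
\[
Cn\,t_+(\eps t_+)^{(d-1)/2}=Ce^{-(3d-5)M/8}\le Ce^{-M/2}.
\]
The probability that one of the tubes contains $J$ samples is thus at most $n^2(Ce^{-M/2})^J$. For large $n$ this is at most $n^{2-A^2/100}$, which tends to zero for $A=15$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lazy}(b)]
For small $\eps>0$, let
\[
Q=[\eps,2\eps]^2\times[-\sqrt\eps,\sqrt\eps]^{d-2},
\]
and let $G$ be the set \eqref{eq:cap} with $\tau=\tau_2$, $\xi=\frac1{20}$, and $e=(\frac13-\frac1{20})\tau_2$. Both sets have volume at least $\kappa\eps^{(d+2)/2}$. Except with probability $2\exp(-\kappa n\eps^{(d+2)/2})$, there are samples $x\in Q$ and $x'\in G$. The second coordinate is positive on the segment from $\xinit$ to $x$, and the first is positive on the segment from $x$ to $x'$. Both segments are therefore collision-free. By \eqref{eq:amgm}, their total length is at most
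\[
\frac13+\|e\|+\ip{x}{\tau_1-\tau_2}+\ip{x'-e}{\tau_2}+C\eps\le c^*+C\eps.
\]
Taking $\eps$ to be a large multiple of $n^{-2/(d+2)}$ completes the proof.
\end{proof}

\end{document}
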